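# On a Short Proof of Asymptotic Stability for Imperfect Non-Demolition Quantum Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the stability theorem of Bompais and Amini. The setting is a finite-dimensional system under repeated imperfect, non-degenerate quantum non-demolition (QND) measurement with finitely many outcomes. Its state is estimated from an arbitrary initial state and possibly wrong parameters, using a model that is QND in the same basis. We recover the exact exponent of the estimated population ratios whenever its formula is defined. We also recover convergence to the true pointer state when all initial estimated populations are nonzero and their relative entropy condition holds. The probabilistic part of the proof is one fourth-moment bound, and the rest is deterministic. No martingale, change of measure or law of large numbers is invoked.

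## I. INTRODUCTION

An open quantum system is usually monitored through probes, which interact with it and are then detected. Its state conditioned on the record is a Markov chain called a quantum trajectory [2]. For a quantum non-demolition (QND) measurement, the elements of some basis, the pointer states, are left undisturbed. Photon counting in a cavity is the standard example [3].

A laboratory detector misses some probes and misreads others. The filter accounting for such errors was derived in [4]. Running it requires an initial state and parameter values, and both may be wrong. In [1, Theorem 3.2], Bompais and Amini compute the exponential behaviour of such an estimate and give a relative entropy condition under which it selects the correct pointer state.

Two routes to this result are available. In [5], [6], the authors obtain the selection of a pointer state by martingale convergence and an identification of the limit. They show that the outcomes are independent given this limit, and apply the strong law of large numbers under each conditional law. This is the route followed in [1], and it is extended beyond QND measurements in [7]. In [8], [9], [10], the authors instead write the law of the record as a mixture of infinite product measures. One can then apply the strong law under each component, transfer the conclusion to the mixture, and deduce selection from the strict positivity of relative entropy. Together with the likelihood computation for misspecified Bayesian models, which goes back to Berk [11], this is the shortest earlier route that we know.

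Here we work only with the true law and with finite records. Let $f_n$ be the empirical distribution of the first $n$ outcomes, $q_\alpha(n)$ the population of the pointer state $\alpha$, and $\mathbb P_\alpha$ the distribution of one outcome in that state. The argument rests on the bound

$$
\mathbb E\sum_\alpha q_\alpha(n)\,\|f_n-\mathbb P_\alpha\|_4^4=O(n^{-2}).
$$

The sum therefore tends to zero almost surely, so $f_n$ stays close to the distribution of the most populated pointer state. Since $f_n$ moves by $O(1/n)$ per step, this pointer state eventually stops changing. Selection and convergence of the frequencies follow together.

The moment computation is Cantelli's, from the usual elementary proof of the strong law [12, Section 6]. Both earlier routes need that law and further arguments around it. Once the computation is weighted by the populations, it suffices by itself. The mixture route is also brief if its ingredients are quoted, and our gain over it is to remove them: the infinite product measures, the transfer of almost sure statements, and the entropy inequality.

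The Bayes formula (3) below and the identification of pointer states by frequencies come from [5], [6], [8]. Bounding posterior weights by integration against the joint law is standard in Bayesian statistics [13]. Our contribution is to combine these ideas into one estimate that gives both conclusions, an argument we have not found in the literature.

Firstly, we prove selection and compute its speed (Section II). Secondly, we deduce stability for an unknown initial state, and then for unknown parameters as well (Section III). Finally, we specialize to a photon box (Section IV).

## II. SELECTION OF THE POINTER STATE FROM A MOMENT BOUND

### A. Trajectories with an imperfect detector

Let $\mathcal H=\mathbb C^d$ with $d\ge2$, and let $\mathcal Y$ be a finite set of outcomes. Take Kraus operators with $\sum_jV_j^\dagger V_j=I$, and detection probabilities $\eta_{i,j}\ge0$ with $\sum_i\eta_{i,j}=1$. Set

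$$
\Phi_i(\rho)=\sum_j\eta_{i,j}V_j\rho V_j^\dagger .
$$

The trajectory starts from a density matrix $\rho_0$. Given the past, the outcome $i_n$ equals $i$ with probability $\operatorname{tr}\Phi_i(\rho_n)$, and

$$
\rho_{n+1}=\frac{\Phi_{i_n}(\rho_n)}{\operatorname{tr}\Phi_{i_n}(\rho_n)}. \tag{1}
$$

For a word $w=(w_0,\dots,w_{n-1})$, put $\Phi_w=\Phi_{w_{n-1}}\circ\dots\circ\Phi_{w_0}$. The record $\mathbf i_n=(i_0,\dots,i_{n-1})$ equals $w$ with probability $\mathbb P(w)=\operatorname{tr}\Phi_w(\rho_0)$, and in that case $\rho_n=\Phi_w(\rho_0)/\mathbb P(w)$. We discard the null event on which some $\mathbb P(\mathbf i_n)$ vanishes.

### B. Long-time behaviour under QND measurement

The hypotheses are those of [1] and hold throughout.

**Definition 2.1.** The maps $\Phi_i$ are *QND* in an orthonormal basis $\mathcal P$ if, for all $i\in\mathcal Y$ and $\alpha\in\mathcal P$, there is a number $p(i|\alpha)$ such that

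$$
\Phi_i(|\alpha\rangle\langle\alpha|)=p(i|\alpha)\,|\alpha\rangle\langle\alpha| .
$$

We write $\mathbb P_\alpha$ for the probability distribution $p(\cdot|\alpha)$ on $\mathcal Y$.

**Assumption 2.1.** The maps $\Phi_i$ are QND in $\mathcal P$, and the distributions $\mathbb P_\alpha$ are pairwise distinct.

Summing the QND relation over $i$ gives $\sum_j|\langle\beta|V_j|\alpha\rangle|^2=0$ for $\beta\ne\alpha$. Every $V_j$ is thus diagonal, so $\Phi_i$ multiplies the entry $\langle\alpha|\rho|\alpha\rangle$ by $p(i|\alpha)$. For a distribution $r$ on $\mathcal Y$ and a word $w$, write $r(w)=\prod_kr(w_k)$. By iteration,

$$
\langle\alpha|\Phi_w(\rho)|\alpha\rangle=\langle\alpha|\rho|\alpha\rangle\,\mathbb P_\alpha(w). \tag{2}
$$

The populations $q_\alpha(n)=\langle\alpha|\rho_n|\alpha\rangle$ therefore satisfy

$$
\mathbb P(\mathbf i_n)\,q_\alpha(n)=q_\alpha(0)\,\mathbb P_\alpha(\mathbf i_n). \tag{3}
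$$

If $\mathbb P(w)=0$, then $\Phi_w(\rho_0)=0$, and (2) gives $q_\alpha(0)\mathbb P_\alpha(w)=0$. Hence, for every function $F$ on $\mathcal Y^n$,

$$
\mathbb E\big[q_\alpha(n)F(\mathbf i_n)\big]=q_\alpha(0)\sum_{w\in\mathcal Y^n}\mathbb P_\alpha(w)F(w). \tag{4}
$$

Let $f_n(i)$ be the proportion of the letters of $\mathbf i_n$ equal to $i$. On $\mathbb R^{\mathcal Y}$ we use the norm $\|x\|=(\sum_ix(i)^4)^{1/4}$.

**Theorem 2.1.** *There is a $\mathcal P$-valued random variable $\Upsilon$ such that, almost surely,*

$$
f_n\to\mathbb P_\Upsilon,\qquad q_\Upsilon(n)\to1,\qquad \rho_n\to|\Upsilon\rangle\langle\Upsilon| .
$$

*Its law is $\mathbb P(\Upsilon=\alpha)=q_\alpha(0)$.*

*Proof.* Set

$$
W_n=\sum_\alpha q_\alpha(n)\,\|f_n-\mathbb P_\alpha\|^4 .
$$

Fix $\alpha$ and $i$. Let $X_1,\dots,X_n$ be independent Bernoulli variables of parameter $p(i|\alpha)$, centred so that $\mathbb EX_k=0$ and $|X_k|\le1$. By (4),

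$$
\begin{aligned}
\mathbb E\big[q_\alpha(n)\,(f_n(i)-p(i|\alpha))^4\big]
&=\frac{q_\alpha(0)}{n^4}\,\mathbb E(X_1+\dots+X_n)^4\\
&=\frac{q_\alpha(0)}{n^4}\Big(n\,\mathbb EX_1^4+3n(n-1)(\mathbb EX_1^2)^2\Big)
\le\frac{3q_\alpha(0)}{n^2}.
\end{aligned}
$$

Summing over $\alpha$ and $i$ gives $\mathbb EW_n\le3|\mathcal Y|/n^2$. So $\sum_nW_n$ has finite expectation, and $W_n\to0$ almost surely. Fix a record for which this holds.

Let $\gamma_n$ maximize $q_\alpha(n)$ over $\alpha$, with ties broken by a fixed order. Since $q_{\gamma_n}(n)\ge1/d$,

$$
\|f_n-\mathbb P_{\gamma_n}\|^4\le d\,W_n\to0 .
$$

One more outcome changes each frequency by at most $1/(n+1)$, so the triangle inequality gives $\|\mathbb P_{\gamma_{n+1}}-\mathbb P_{\gamma_n}\|\to0$. The $\mathbb P_\alpha$ are finitely many distinct points. Hence $\gamma_n$ is eventually constant. Call its final value $\Upsilon$; then $f_n\to\mathbb P_\Upsilon$.

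For $\alpha\ne\Upsilon$, we have $q_\alpha(n)\|f_n-\mathbb P_\alpha\|^4\le W_n\to0$, while $\|f_n-\mathbb P_\alpha\|$ has a positive limit. Thus $q_\alpha(n)\to0$ and $q_\Upsilon(n)\to1$. The off-diagonal entries vanish in the limit because $|\langle\alpha|\rho_n|\beta\rangle|^2\le q_\alpha(n)q_\beta(n)$.

Lastly, (4) with $F=1$ gives $\mathbb Eq_\alpha(n)=q_\alpha(0)$. Letting $n\to\infty$ gives the law of $\Upsilon$ by bounded convergence. ∎

From now on, "almost surely" refers to the single event $\{W_n\to0\}$. We use the relative entropy

$$
S(\mathbb P_\gamma\|r)=\sum_{i:\,p(i|\gamma)>0}p(i|\gamma)\ln\frac{p(i|\gamma)}{r(i)},
$$

with the conventions $\ln(x/0)=+\infty$ and $\ln(0/x)=-\infty$ for $x>0$. The speed of selection is read off from the frequencies.

**Theorem 2.2.** *Almost surely, $\mathbb P_\Upsilon(\mathbf i_n)>0$ for all $n$, and every distribution $r$ on $\mathcal Y$ satisfies*

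$$
\lim_{n\to\infty}\frac1n\ln\frac{r(\mathbf i_n)}{\mathbb P_\Upsilon(\mathbf i_n)}=-S(\mathbb P_\Upsilon\|r). \tag{5}
$$

*If this entropy is finite, then $r(\mathbf i_n)>0$ for all $n$. In particular, whenever $q_\alpha(0)\neq0$,*

$$
\lim_{n\to\infty}\frac1n\ln\frac{q_\alpha(n)}{q_\Upsilon(n)}=-S(\mathbb P_\Upsilon\|\mathbb P_\alpha).
$$

*Proof.* Since $q_\Upsilon(n)>0$ for large $n$, (3) shows that $q_\Upsilon(0)>0$ and that every observed letter lies in the support of $\mathbb P_\Upsilon$.

If $r$ is positive on this support, then $r(\mathbf i_n)>0$, and the expression in (5) equals

$$
\sum_{i:\,p(i|\Upsilon)>0}f_n(i)\ln\frac{r(i)}{p(i|\Upsilon)} .
$$

This tends to $-S(\mathbb P_\Upsilon\|r)$ because $f_n\to\mathbb P_\Upsilon$. Otherwise the entropy is infinite, and $r$ vanishes at a letter of positive limiting frequency. That letter is eventually observed, after which $r(\mathbf i_n)=0$.

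The last assertion follows from (3) and (5) with $r=\mathbb P_\alpha$. ∎

## III. ASYMPTOTIC STABILITY

We now feed the true record to a filter built from estimated data. No further probabilistic argument is needed.

### A. Unknown initial state

Let $\hat\rho_n$ follow (1) from a density matrix $\hat\rho_0$, with the outcomes of the true trajectory. Put $\hat q_\alpha(n)=\langle\alpha|\hat\rho_n|\alpha\rangle$.

**Theorem 3.1.** *Almost surely, if $\hat q_\Upsilon(0)\ne0$, then $\hat\rho_n$ is defined for all $n$ and converges to $|\Upsilon\rangle\langle\Upsilon|$. In that case, for every $\alpha$ with $\hat q_\alpha(0)\neq0$,*

$$
\lim_{n\to\infty}\frac1n\ln\frac{\hat q_\alpha(n)}{\hat q_\Upsilon(n)}=-S(\mathbb P_\Upsilon\|\mathbb P_\alpha).
$$

*Proof.* By (2), the diagonal entries of $\Phi_{\mathbf i_n}(\hat\rho_0)$ are $\hat q_\alpha(0)\mathbb P_\alpha(\mathbf i_n)$. The entry with $\alpha=\Upsilon$ is positive, so the matrix can be normalized, and (5) gives the limit.

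For $\alpha\ne\Upsilon$ the limit is negative, by Gibbs' inequality: distinct distributions have positive relative entropy. Populations that start at zero remain zero. Hence $\hat q_\Upsilon(n)\to1$, and the state converges as in Theorem 2.1. ∎

This theorem, and with it Gibbs' inequality, is not used in the proof of the main result below.

### B. Unknown initial state and unknown parameters

The filter now uses maps $\Phi_i^{\hat\theta}$ of the form given in Section II-A, built from an estimate $\hat\theta$ of the parameters. As is implicit in [1], they are QND in the same basis $\mathcal P$. Their outcome distributions are denoted $\mathbb P_\alpha^{\hat\theta}$. Set

$$
\hat\rho^{\hat\theta}_{n+1}=\frac{\Phi^{\hat\theta}_{i_n}(\hat\rho^{\hat\theta}_n)}{\operatorname{tr}\Phi^{\hat\theta}_{i_n}(\hat\rho^{\hat\theta}_n)},
\qquad
\hat q^{\hat\theta}_\alpha(n)=\langle\alpha|\hat\rho^{\hat\theta}_n|\alpha\rangle .
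$$

The following is the main theorem of [1].

**Theorem 3.2.** *Almost surely, the following statements hold.*

*(i) Suppose that $\hat q^{\hat\theta}_\alpha(0)$ and $\hat q^{\hat\theta}_\Upsilon(0)$ are nonzero, and that the two entropies in (6) are not both infinite. Then $\hat\rho_n^{\hat\theta}$ is defined for all $n$ and, in $[-\infty,+\infty]$,*

$$
\lim_{n\to\infty}\frac1n\ln\frac{\hat q^{\hat\theta}_\alpha(n)}{\hat q^{\hat\theta}_\Upsilon(n)}
=S(\mathbb P_\Upsilon\|\mathbb P^{\hat\theta}_\Upsilon)-S(\mathbb P_\Upsilon\|\mathbb P^{\hat\theta}_\alpha). \tag{6}
$$

*(ii) Suppose that, for every $\alpha\in\mathcal P$, we have $\hat q^{\hat\theta}_\alpha(0)\neq0$ and*

$$
\operatorname*{argmin}_{\beta\in\mathcal P}S(\mathbb P_\alpha\|\mathbb P^{\hat\theta}_\beta)=\{\alpha\}. \tag{7}
$$

*Then $\hat\rho_n^{\hat\theta}$ is defined for all $n$, $\hat q^{\hat\theta}_\Upsilon(n)\to1$, and $\hat\rho^{\hat\theta}_n\to|\Upsilon\rangle\langle\Upsilon|$.*

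*Proof.* (i) Formula (2) uses only the QND property, so it applies to the estimated maps. The positive semidefinite matrix $\Phi^{\hat\theta}_{\mathbf i_n}(\hat\rho_0^{\hat\theta})$ thus has diagonal entries

$$
u_\beta(n)=\hat q^{\hat\theta}_\beta(0)\,\mathbb P^{\hat\theta}_\beta(\mathbf i_n).
$$

For $\beta\in\{\alpha,\Upsilon\}$, Theorem 2.2 gives

$$
\frac1n\ln\frac{u_\beta(n)}{\mathbb P_\Upsilon(\mathbf i_n)}\to-S(\mathbb P_\Upsilon\|\mathbb P_\beta^{\hat\theta}).
$$

At least one of these two limits is finite, and the corresponding $u_\beta(n)$ never vanishes. The matrix therefore has positive trace for every $n$, and $\hat\rho_n^{\hat\theta}$ is its normalization. The ratio in (6) equals $u_\alpha(n)/u_\Upsilon(n)$, so subtracting the two limits proves (6).

(ii) For $\alpha\neq\Upsilon$, condition (7) gives $S(\mathbb P_\Upsilon\|\mathbb P^{\hat\theta}_\Upsilon)<S(\mathbb P_\Upsilon\|\mathbb P^{\hat\theta}_\alpha)$. The first entropy is then finite, so (i) applies and the limit (6) is negative. Thus

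$$
\hat q^{\hat\theta}_\alpha(n)\le\frac{\hat q^{\hat\theta}_\alpha(n)}{\hat q^{\hat\theta}_\Upsilon(n)}\to0 .
$$

It follows that $\hat q^{\hat\theta}_\Upsilon(n)\to1$, and the state converges as in Theorem 2.1. ∎

Two provisos in (i) are left tacit in [1], and they exclude only cases in which (6) is undefined. If $\hat q^{\hat\theta}_\Upsilon(0)=0$, the denominator on the left is identically zero. If both entropies are infinite, the right side is $\infty-\infty$. Both provisos follow from the hypotheses of (ii).

The exceptional null set depends on neither $\hat\theta$ nor the estimated initial state. The theorem therefore holds for all such estimates simultaneously.

## IV. EXAMPLE: A PHOTON BOX

Consider a simplified version of the model of [3], [1], with at most $n^{\max}$ photons and exactly one atom per probe. The outcomes $g$ and $e$ are exchanged with probability $\varepsilon\in(0,1/2)$. With $N$ the photon number operator,

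$$
V_g=\cos\phi_N,\qquad V_e=\sin\phi_N,\qquad \phi_N=\tfrac12\big(\phi_0(N+\tfrac12)+\phi_R\big).
$$

These operators are diagonal in the Fock basis for all values of $\theta=(\phi_0,\phi_R)$, and

$$
p(g|\alpha)=x_\alpha:=\varepsilon+(1-2\varepsilon)\cos^2\phi_\alpha ,
$$

where $\phi_\alpha$ is the eigenvalue of $\phi_N$ at $\alpha$ photons. Suppose the $x_\alpha$ are distinct, and let $\hat x_\alpha$ be their values at $\hat\theta$. For a full-rank estimated initial state, the exponent (6) is

$$
x_\Upsilon\ln\frac{\hat x_\alpha}{\hat x_\Upsilon}+(1-x_\Upsilon)\ln\frac{1-\hat x_\alpha}{1-\hat x_\Upsilon}.
$$

All the entropies are finite and continuous in $\hat\theta$. Condition (7) holds at $\hat\theta=\theta$ by Gibbs' inequality, so it holds on a neighbourhood of $\theta$. Throughout that neighbourhood, the filter finds the true photon number almost surely.

## V. CONCLUSION

For non-degenerate QND measurements in finite dimension with finitely many outcomes, one weighted fourth moment yields both the selection of a pointer state and the convergence of the outcome frequencies. All four theorems of [1] then follow record by record. The argument depends on the product formula (2), so it does not cover the model with decoherence that is studied numerically in [1].
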